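# A Short Proof of the Recovery Guarantee for Block Compressed Sensing Based Distributed Device Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Jung, Zhou and Stańczak proposed a scheme for detecting active devices in *machine-to-machine* (M2M) networks, which combines a block sketch with *Orthogonal Matching Pursuit* (OMP). Their main theorem gives a signature length of $\mathcal O(\max\{K_B\log N,K_BK_I\log d\})$ and a complexity of $\mathcal O(N(K_I^2+\log N))$. We give a short, self-contained proof. Because the activation pattern is binary, OMP can be analyzed through subset sums of the active columns, with no singular value bound, restricted isometry property or imported recovery theorem. We also make the error probability and the operation count precise, and show that the most literal reading of each is false in some parameter ranges.

**Index Terms:** Compressed sensing, block sparsity, device detection, orthogonal matching pursuit.

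## I. Introduction

An M2M network serves many devices, few of which transmit at any moment. Since devices with a common location or service tend to wake up together, the activation pattern is sparse on two levels. Among $L$ clusters of $d$ devices, at most $K_B$ are active, and each of these contains at most $K_I$ active devices.

The scheme of [1] treats the two levels in turn:

- The *base station* (BS) counts the active devices of each cluster with a sketch.
- The devices use this feedback and OMP to identify the active members of their own cluster.

### A. Main Contribution

We prove Theorem 1 of [1] in the following explicit form. Sections III and IV define the model and the algorithms. The constants $c,C_0>0$ depend only on the sub-Gaussian parameter of the channels.

**Theorem 1.** *Let $x\in\{0,1\}^N$ be any signal with block sparsity $K_B$, in-block sparsity $K_I$ and block size $d$. Fix $C\ge C_0$ and draw $A\sim\mathcal A(R,T,L,d,\alpha)$ with $R=32K_B$ and $T=\lceil C\max\{\log N,K_I\log d\}\rceil$, so that*

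$$M=RT=\mathcal O(\max\{K_B\log N,\;K_BK_I\log d\}).\tag{1}$$

*With probability at least $1-N^{1-C}$, the matrix $A$ and the noise at the BS are such that the following hold. The remaining probabilities refer to the channels and noise at the devices.*

*(i) Block sketching finds the exact number of active devices in every cluster.*

*(ii) In each active cluster, the modified OMP finds exactly the active devices with probability at least $1-\eta$, where $\eta=e^{-cT/K_I}\le d^{-cC}$. Hence all of $x$ is reconstructed with probability at least $1-K_B\eta$.*

*(iii) The reconstruction can be computed in $\mathcal O(N(K_I^2+\log N))$ operations. If $K_B\log N=\mathcal O(L)$, this is a worst-case bound for the plain implementation of OMP. For arbitrary $K_B\le L$, it holds in expectation and with probability $1-o(1)$ for the shortcut of Section IV-C, which also satisfies (ii).*

The analysis of OMP in [1] concerns one cluster at a time. Part (ii) gives that guarantee for all parameters, and $\eta\to0$ as $N\to\infty$. The joint error $K_B\eta$ also tends to zero, for suitable $C$, whenever $K_B\le d^{\mathcal O(1)}$ or $K_I=\mathcal O(1)$. Section V-D shows that the factor $K_B$ cannot be removed, and that plain OMP can exceed the stated complexity when almost all clusters are active.

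The proof rests on one observation. Let $u$ be the sum of the active columns that OMP has not yet selected. Their correlations with the residual add up to $\|u\|^2$, apart from two small terms, so one of these correlations is large. There are fewer than $2^{K_I}$ possible vectors $u$, and a union bound covers them all.

### B. Organization of the Paper

Section II gives the one inequality we need and discusses earlier work. Sections III and IV describe the model and the algorithms. Section V contains the proof, and Section VI concludes.

### C. Notational Remarks

We write $\langle a,b\rangle=a^Hb$ and use $\|\cdot\|$ for the Euclidean norm. All projections are orthogonal, and $\log$ has base 2. We assume $d\ge2$, $1\le K_I\le d$ and $1\le K_B\le L$.

## II. Background

### A. Sub-Gaussian Vectors

A random vector $\xi\in\mathbb C^m$ is *$v$-sub-Gaussian* if $\mathbb E\,e^{\operatorname{Re}\langle a,\xi\rangle}\le e^{v\|a\|^2/2}$ for all $a\in\mathbb C^m$. Such a vector has mean zero. Independent $v$-sub-Gaussian entries form a $v$-sub-Gaussian vector, and the parameters of independent summands add.

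For a fixed projection $\Pi$ of rank $\rho$,

$$\mathbb E\,e^{\|\Pi\xi\|^2/(4v)}\le2^\rho,\qquad\text{hence}\qquad\mathbb P(\|\Pi\xi\|^2\ge\tau)\le2^\rho e^{-\tau/(4v)}.\tag{2}$$

To see this, follow [8] and take an independent standard Gaussian vector $g$ in the range of $\Pi$, viewed as $\mathbb R^{2\rho}$. Then

$$\mathbb E\,e^{\|\Pi\xi\|^2/(4v)}=\mathbb E\,e^{\operatorname{Re}\langle g,\xi\rangle/\sqrt{2v}}\le\mathbb E\,e^{\|g\|^2/4}=2^\rho .$$

### B. Related Works

The sketch in [1] derives from Count-Sketch [2], [3], and our Lemma 1 is the usual median argument for it. It replaces three lemmas of [1]. It also avoids treating the $d$ identical estimates from one round as independent.

For the devices, [1] imports the theorem of Tropp and Gilbert [4] and further results on noisy OMP. The closest analyses are [4] and those of Fletcher and Rangan [5], Joseph [6], and Wen, Zhang and Yu [7]. In particular, [6] already obtains the required scaling for noisy sub-Gaussian measurements, with a different stopping rule. All four rely on a lower bound for the smallest singular value of the matrix of active columns. The noisy analysis in [5] also controls the least-squares coefficients. Step 1 of our Lemma 3 replaces both ingredients, and this is our simplification.

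The comparison with a run restricted to the true support is due to [4]. Bounding a maximal correlation by an average is standard for greedy algorithms [9]. The shortcut in Section IV-C combines correlation thresholding [10] with screening in the spirit of [11].

## III. System Model

### A. Transmitter Side

There are $N=Ld$ devices. Device $i$ is active if $x_i=1$, and it then transmits column $i$ of $A\in\mathbb R^{M\times N}$, precompensated for its channel to the BS. Cluster $\ell$ has $n_\ell\le K_I$ active devices, and $n_\ell>0$ for at most $K_B$ clusters. The $M=RT$ rows are grouped into $T$ *rounds* of $R$ rows.

### B. Receiver Side

In row $r$ of round $t$, the BS and a decoding device (or cluster head) receive, respectively,

$$y_{t,r}=\sum_iA_{(t,r),i}\,x_i+\epsilon_{t,r},\qquad y^D_{t,r}=\sum_iA_{(t,r),i}\,h_{t,i}\,x_i+\epsilon^D_{t,r}.$$

The noise entries are independent centered Gaussians of variance $\sigma^2$. We take the signature amplitude $\alpha>0$ to satisfy $\alpha\ge12\sigma$, which includes the vanishing-noise regime of [1].

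The effective gains $h_{t,i}$ may be real or complex and are known to the device. They are independent and $\kappa$-sub-Gaussian with $\kappa\ge1$, and normalized so that $\mathbb E|h_{t,i}|^2=1$. The matrix, the gains and the noise vectors are mutually independent.

This is the i.i.d. sub-Gaussian assumption of [1, Section V-C]. It requires gains that vary between rounds, for example through the frequency hopping suggested there. With constant gains, the columns of a cluster would be parallel and OMP could not distinguish them.

## IV. Algorithm Design

### A. Structured Random Signature Model

For each round $t$ and cluster $\ell$, draw a row $q_{t,\ell}\in\{1,\dots,R\}$ and a value $s_{t,\ell}\in\{\pm\alpha\}$, all uniformly and independently. In round $t$, every column of cluster $\ell$ equals $s_{t,\ell}$ in row $q_{t,\ell}$ and zero elsewhere. This is the distribution $\mathcal A(R,T,L,d,\alpha)$ of [1].

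### B. Block Support Recovery at BS

The BS estimates $n_\ell$ by the integer nearest to the median of

$$\tilde n_{t,\ell}=\alpha^{-2}s_{t,\ell}\operatorname{Re}y_{t,q_{t,\ell}},\qquad t=1,\dots,T.$$

In [1] each value is listed $d$ times, which gives the same median.

The BS broadcasts these counts and the collision patterns. The pattern $Q_\ell$ is the set of rounds in which another cluster detected as active uses row $q_{t,\ell}$, and the BS reads it off from $A$. This is the set used in the analysis of [1]. The informal test described there for finding it is covered by Remark 1.

### C. In-block Support Recovery at Devices

A device in cluster $\ell$ keeps the $m$ rounds outside $Q_\ell$ and forms $z_t=y^D_{t,q_{t,\ell}}/s_{t,\ell}$. Rescaling the rows by $\pm\alpha^{-1}$ does not affect the choices of OMP. Number the devices of the cluster $1,\dots,d$, let $S$ be the set of active ones, and put $n=|S|$. If the feedback is correct, then

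$$z=\sum_{i\in S}\varphi_i+w\in\mathbb C^m,\tag{3}$$

where $\varphi_j=(h_{t,j})_{t\notin Q_\ell}$. The noise $w$ is $1$-sub-Gaussian and independent of the columns $\varphi_j$.

Let $\Pi_\Lambda$ project onto the span of $\{\varphi_i:i\in\Lambda\}$, and let $r_\Lambda=(I-\Pi_\Lambda)z$. The **modified OMP** of [1] starts from $\Lambda=\emptyset$ and performs exactly $n$ iterations. Each one adds to $\Lambda$ the index $j$ maximizing $|\langle\varphi_j,r_\Lambda\rangle|$, with ties going to the smallest index.

The following **shortcut** is needed only for the operation count when many clusters are active. Column $j$ *passes the $\mu$-test* if its inner product with $z$ over the first $\mu$ coordinates has modulus at least $\mu/4$. Apply this test to all columns with

$$\mu=\mu_0:=\min\{m,\;K_I^2+\lceil\log N\rceil\}.$$

Then apply the $m$-test to the columns one by one, beginning with those that passed. Stop as soon as $n$ columns have passed the $m$-test, and return them.

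## V. Theoretical Performance Analysis

### A. Block Support Recovery at BS

**Lemma 1.** *With probability at least $1-L2^{-T}$, all counts and collision patterns are correct, and every active cluster keeps $m>T/2$ rounds.*

*Proof.* Call round $t$ *bad* for cluster $\ell$ if another active cluster uses row $q_{t,\ell}$, or if the noise in that row has modulus at least $\alpha/2$. By the union bound and Chebyshev's inequality, this has probability at most

$$\frac{K_B}{R}+\frac{4\sigma^2}{\alpha^2}\le\frac1{32}+\frac1{36}<\frac1{16}.$$

The rounds are independent, so at least half are bad with probability at most $2^T16^{-T/2}=2^{-T}$. Exclude this event for all $L$ clusters.

In a round that is not bad, $|\tilde n_{t,\ell}-n_\ell|<1/2$. Such rounds form a strict majority, so the median rounds to $n_\ell$. The collision patterns are then correct, and $Q_\ell$ contains only bad rounds. ∎

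### B. In-block Support Recovery at Devices

Consider (3) for a fixed $m\ge1$, and put

$$K=K_I,\qquad c_0=(32\kappa)^{-2},\qquad p=e^{-c_0m/K}.$$

Call $b\in\mathbb C^m$ *short* if $\|b\|^2\le16\kappa Km$.

**Lemma 2.** *Let $u$ be the sum of $k$ distinct columns, where $1\le k\le K$. Fix a projection $\Pi$ of rank at most $K$ and a short vector $b$. Then:*

*(a) $\mathbb P(\|u\|^2\le3km/4)\le p^K$.*

*(b) $\mathbb P(\|\Pi u\|^2\ge km/4)\le(2p)^K$.*

*(c) $\mathbb P(|\langle u,b\rangle|\ge km/4)\le2p^k$.*

*(d) A $2\kappa K$-sub-Gaussian vector is short except with probability at most $p^K$.*

*Proof.* The vector $u$ is $\kappa k$-sub-Gaussian. Parts (b), (c) and (d) are (2) applied to $\Pi$, to the projection onto $b$, and to the identity. In (c), take $\tau=k^2m/(256\kappa K)$.

For (a), the variables $X_t=|u_t|^2/k$ are independent with mean 1, and (2) with $\rho=1$ gives $\mathbb EX_t^2\le32\kappa^2$. Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we have $\mathbb Ee^{-\lambda X_t}\le e^{-\lambda+16\kappa^2\lambda^2}$ for $\lambda>0$. Markov's inequality with $\lambda=8c_0$ gives

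$$\mathbb P\Big(\sum_tX_t\le\tfrac34m\Big)\le e^{m(-\lambda/4+16\kappa^2\lambda^2)}=e^{-c_0m}.\qquad∎$$

**Lemma 3.** *The modified OMP returns $S$ except with probability at most $16Kdp$.*

*Proof.* We may assume $4Kp\le1$, since otherwise the bound is trivial. By Lemma 2(d), both $w$ and $z$ are short except with probability at most $2p$.

*Step 1: some unselected active column has a large correlation.* Fix $\Lambda\subsetneq S$, and put $k=|S\setminus\Lambda|$ and $u=\sum_{i\in S\setminus\Lambda}\varphi_i$. Then $r_\Lambda=(I-\Pi_\Lambda)(u+w)$, so

$$\sum_{i\in S\setminus\Lambda}\langle\varphi_i,r_\Lambda\rangle=\|u\|^2-\|\Pi_\Lambda u\|^2+\langle u,(I-\Pi_\Lambda)w\rangle.\tag{4}$$

Condition on a short $w$ and on the columns in $\Lambda$, which are independent of $u$. Apply parts (a), (b) and (c) of Lemma 2 to the three terms. Except with probability at most $p^K+(2p)^K+2p^k\le3(2p)^k$, the modulus of (4) exceeds $km/4$, and therefore

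$$\max_{i\in S\setminus\Lambda}|\langle\varphi_i,r_\Lambda\rangle|>m/4.\tag{5}$$

For each $k$ there are at most $K^k$ sets $\Lambda$. So (5) holds for all $\Lambda\subsetneq S$ at once, apart from an additional probability of at most $\sum_{k\ge1}3(2Kp)^k\le12Kp$.

*Step 2: inactive columns have small correlations.* Run OMP with each choice restricted to the unselected indices of $S$. This produces sets $\emptyset=\Lambda_0\subset\dots\subset\Lambda_n=S$ that depend only on $w$ and the active columns. Condition on these data, with $z$ short. The residuals $r_{\Lambda_\nu}$ are then fixed, and they are short because they are projections of $z$. Lemma 2(c) with $k=1$ gives

$$|\langle\varphi_j,r_{\Lambda_\nu}\rangle|<m/4\qquad\text{for all }j\notin S\text{ and }\nu<n,\tag{6}$$

except with probability at most $2Kdp$.

Selected columns are orthogonal to the residual. By (5), (6) and induction, OMP therefore makes the same choices as the restricted run, and returns $S$. The excluded probability is at most $2p+12Kp+2Kdp\le16Kdp$. ∎

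### C. Proof of Theorem 1

*Parts (i) and (ii).* Lemma 1 gives (i), because $L2^{-T}\le N^{1-C}$. Fix $A$ and $\epsilon$ in the event of that lemma. Every decoder then faces the model (3) with $m>T/2$.

Put $C_0=28/c_0$ and $c=c_0/4$. Even if all active devices of a cluster decode separately, Lemma 3 bounds the probability that any of them fails by

$$16K^2d\,e^{-c_0T/(2K)}\le d^7e^{-c_0T/(2K)}\le e^{-c_0T/(4K)}=\eta,$$

where we used $T/K\ge C_0\log d$. A union bound over the active clusters completes (ii).

*Part (iii), plain implementation.* As in [1], we count arithmetic operations for the BS and for one decoder per cluster. Note that $T=\mathcal O(K\log N)$ and $K\le d$.

A median of $T$ numbers takes $\mathcal O(T)$ operations [12], and the collision patterns need one counter per row. The BS thus uses $\mathcal O(LT)=\mathcal O(N\log N)$ operations.

An OMP iteration costs $\mathcal O(md)$, including the Gram–Schmidt update. All clusters together cost $\mathcal O(K_BdK^2\log N)$, which is $\mathcal O(NK^2)$ if $K_B\log N=\mathcal O(L)$.

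*Part (iii), shortcut.* Let $x_j$ indicate whether $j\in S$, and put $b=z-x_j\varphi_j$. This vector is $2\kappa K$-sub-Gaussian and independent of $\varphi_j$, and

$$\langle\varphi_j,z\rangle=x_j\|\varphi_j\|^2+\langle\varphi_j,b\rangle.$$

By parts (a), (c) and (d) of Lemma 2 in dimension $\mu$, the $\mu$-test misjudges $x_j$ with probability at most $4e^{-c_0\mu/K}$. The shortcut returns $S$ unless some $m$-test errs. Its error probability is thus at most $4dp$, within the bound of Lemma 3, so it satisfies (ii).

The $\mu_0$-tests and the $m$-tests of active columns cost

$$\mathcal O(d\mu_0+KT)=\mathcal O(d(K^2+\log N)),$$

since $KT=\mathcal O(K\log N+K^2\log d)$. If $\mu_0=m$, this bound covers all tests.

Otherwise $\mu_0/K\ge K+(\log N)/K\ge K/2+\sqrt{\log N}$. An inactive column receives an $m$-test only if it passes its $\mu_0$-test, or if some active column fails one of its two tests. This has probability at most $4(2K+1)e^{-c_0\mu_0/K}$. The expected extra cost per cluster is therefore

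$$\mathcal O\big(dTKe^{-c_0\mu_0/K}\big)=\mathcal O\big(d\log N\cdot e^{-c_0\sqrt{\log N}}\big),$$

because $K^2e^{-c_0K/2}$ is bounded. Summing over at most $L$ clusters proves the bound in expectation. By Markov's inequality, it also holds with probability $1-\mathcal O(e^{-c_0\sqrt{\log N}})$. ∎

### D. Remarks on the Statement

These remarks are not used in the proof.

**Remark 1 (the informal collision test).** In [1], a round is flagged when its estimate lies far above the median. Such a test keeps $m\ge T/2$ rounds but can miss collisions. Include the missed interference in $w$, which remains independent of the columns.

Given $A$, the entry $w_t$ is $(\kappa KJ_t+1)$-sub-Gaussian, where the number $J_t$ of colliding clusters is binomial with mean at most $1/32$. Over all $T$ rounds the $w_t$ are independent, with $\mathbb E|w_t|^2\le K$ and, by (2), $\mathbb E|w_t|^4=\mathcal O(K^2)$. Chebyshev's inequality gives $\|w\|^2\le2KT\le4\kappa Km$ except with probability $\mathcal O(1/T)$.

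By (2), $\|z-w\|^2\le4\kappa Km$ except with probability $(2/e)^m$. Then $w$ and $z$ are short, and the proof of Lemma 3 applies. OMP thus also succeeds with this test, with an additional error probability of $\mathcal O(1/T)$ per decoder.

**Remark 2 (the factor $K_B$ is necessary).** Take independent real standard Gaussian gains, no noise, correct feedback, and $K_B$ clusters with exactly $K<d$ active devices each.

Given $z$, the number $\langle\varphi_i,z\rangle/\|z\|$ is Gaussian with mean $\|z\|/K$ and variance at most 1 for $i\in S$. For $i\notin S$, it is standard Gaussian and independent of the active columns. By Markov's inequality for $\|z\|^2$ and a union bound, with probability at least $1/2$ all the active values have modulus at most

$$2\sqrt{T/K}+\sqrt{2\ln(8K)}\le3\sqrt{T/K}.$$

So the first choice of OMP is wrong with probability at least $e^{-C'T/K}$, for an absolute constant $C'$. With only $K$ iterations, this error is final. The clusters fail independently given $A$, so all succeed with probability at most $\exp(-K_Be^{-C'T/K})$.

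Now let $d=K^2$, $K_B=d^K$ and $L=K_B^2$. Then $T=\mathcal O(K\log d)$, and this probability tends to zero as $K\to\infty$, for every fixed $C$. Joint success of all clusters under (1) therefore cannot hold for unrestricted parameters.

**Remark 3 (the cost of plain OMP).** In [1], one OMP run is charged $\mathcal O(dK_I^2)$ operations. Computing every correlation in every iteration takes order $dK_Im\ge dK_IT/2$. For $K_B=L$, the total is then $\Omega(NK_I^2\log d)$, which exceeds the stated bound when $K_I^2\ge\log N$. This is why part (iii) uses the shortcut when many clusters are active.

## VI. Conclusion

The guarantee of [1] follows from a majority argument at the BS and the identity (4) at the devices. The probability estimates need only Markov's inequality, union bounds and Gaussian integration, and they cover noise and complex sub-Gaussian channels directly. The simplification uses the binary nature of the signal. Like the original analysis, it assumes synchronized devices and known, independently varying gains.
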